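# The critical margin for estimating the shape index of a density level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Rodríguez-Casal and Saavedra-Nieves reconstructs a level set $\{f\ge t\}$ as an $r$-convex hull. It uses the largest radius that separates the observations where a kernel estimator exceeds $t+D_n$ from those where it is below $t-D_n$. This radius is known to converge to the shape index $r_0$ of the set if the margin $D_n$ dominates the unknown uniform error of the kernel estimator. We determine how wide the margin has to be. For bandwidths of smaller order than $(\log n/n)^{1/(d+4)}$, there is a sharp threshold that does not depend on $f$. Above it the radius converges to $r_0$, and below it the radius tends to zero at an explicit rate. At that order of bandwidth, the radius has a deterministic limit given by a variational formula. For larger bandwidths no margin is needed. These results yield an explicit margin, with optimal constant, that remains valid for data-driven bandwidths. We also show that the estimated radius need not be shrunk before the hull is computed.

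*Keywords:* density level set, $r$-convexity, hybrid method, sharp threshold, law of the logarithm

## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be the first $n$ terms of an i.i.d. sequence with density $f$ on $\mathbb R^d$, $d\ge2$. Level set estimation aims to recover $G=\{f\ge t\}$ for a given $t>0$. The components of $G$ are the clusters of Hartigan (1975), and its complement can be used to flag abnormal observations, in the spirit of Devroye and Wise (1980). The available estimators fall into three groups.

*Plug-in estimators* threshold a density estimator, typically
$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),$$
with kernel $K$ and bandwidth $h=h_n$; see Cadre (2006) and Rigollet and Vert (2009).

*Excess mass estimators* optimize an empirical criterion over a prescribed family of sets; see Hartigan (1987) and Polonik (1995).

*Hybrid estimators*, such as that of Walther (1997), label the observations with $f_n$ and then apply a geometric operation. Write $B_r(x)$ and $B_r[x]$ for open and closed balls. The $r$-convex hull $C_r(A)$ is the complement of the union of all open balls of radius $r$ that miss $A$. It increases with $r$. The shape index of $G$ is
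$$r_0=\sup\{\gamma>0:C_\gamma(G)=G\}.$$
Rodríguez-Casal and Saavedra-Nieves (2014) estimate it by
$$\hat r_0=\sup\{\gamma>0:C_\gamma(\mathcal X_n^+)\cap\mathcal X_n^-=\emptyset\},$$
where
$$\mathcal X_n^+=\{X_i:f_n(X_i)\ge t+D_n\},\qquad \mathcal X_n^-=\{X_i:f_n(X_i)<t-D_n\}.\tag{1.1}$$
We call $D_n\ge0$ the *margin*. For $f$ of class $\mathcal C^p$ they take $h\asymp(\log n/n)^{1/(d+2p)}$ and a sufficiently large multiple of $(\log n/n)^{p/(d+2p)}$ as margin. They prove that $\hat r_0\to r_0$, and obtain rates for $C_{\nu\hat r_0}(\mathcal X_n^+)$ with fixed $\nu<1$. Their argument rests on the inclusions
$$\mathcal X_n^+\subset G,\qquad\mathcal X_n^-\subset G^c,\tag{1.2}$$
so the margin has to absorb both the noise and the unknown bias of $f_n$.

This paper asks how wide the margin must really be, and what $\hat r_0$ estimates when it is narrower. The answer is not determined by (1.2). For $p=1$ and $K\ge0$, consistency sets in abruptly at $\sqrt3/2$ times the margin that (1.2) requires. For $p=2$ the transition is continuous. For $p\ge3$ one can take $D_n=0$.

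The closest results give sufficient conditions only. Rodríguez-Casal and Saavedra-Nieves (2019) make the convergence uniform in $t$, keeping the large constant and the factor $\nu$; see also their 2022 paper. The bootstrap and quantile rules proposed for $D_n$ in 2014 and 2019 are not covered by those theorems. Bolón et al. (2024) estimate an analogous index on manifolds with a slowly vanishing tuning sequence. Chen et al. (2017) control the reach of kernel level sets when the derivatives of $f_n$ converge. For the related problem of estimating the reach from a point cloud, see Aamari et al. (2019, 2023) and Cotsakis (2022). To our knowledge, neither a necessary condition on the margin nor the behaviour of $\hat r_0$ under a small margin has been obtained before.

Our probabilistic estimates adapt the methods behind the laws of the logarithm of Stute (1984), Deheuvels and Mason (1992) and Mason (2004), and the uniform in bandwidth bounds of Einmahl and Mason (2005). Extremes of $f_n$ along a contour are studied by Qiao and Polonik (2019). Here the relevant extremes are those of *pairs* of points that a single ball can reach.

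Errors are measured with the Hausdorff distance $d_H$ and with $d_\mu(A,A')=\mu(A\triangle A')$, where $\mu$ is Lebesgue measure. Section 2 defines the critical values, Section 3 states the theorems and Section 4 works out an example. Section 5 contains the proofs. The probabilistic estimates they use are proved in Section 6.

## 2. Selection of the margin

We use the following assumptions.

**A.** The density $f$ is uniformly continuous, and $G$ is nonempty and nonconvex. In a neighbourhood of $\Gamma=\{f=t\}$, the gradient of $f$ exists, is Lipschitz and does not vanish.

**A′.** Assumption (A) holds, and $f$ is $\mathcal C^2$ in that neighbourhood.

**K.**
1. The kernel is even, of class $\mathcal C^4$, supported in $B_1[0]$, and $\int K=1$.
2. The bandwidth satisfies $h\to0$ and $\liminf nh^{d+2}/\log n>0$.

Under (A), $G$ is compact, $\Gamma=\partial G$ and $0<r_0<\infty$. Condition (K2) covers the bandwidths above for all $p\ge1$. Condition (K1) asks for a smoother kernel than the 2014 paper does.

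The natural unit for the margin is the known quantity
$$a=a_n=\|K\|_2\Big(\frac{t\log n}{nh^d}\Big)^{1/2}.$$
By (K2), $a=O(h)$.

**D.** The sequences $h$ and $D_n$ are nonrandom, and the following limits exist:
$$\frac{\log(1/h)}{\log n}\to\beta,\qquad\frac a{h^2}\to\lambda\in[0,\infty],\qquad\frac{D_n}a\to M\in[0,\infty).$$

The ratio $a/h^2$ is the size of the noise in the second derivatives of $f_n$. We always have $\beta\le1/(d+2)$. If $\lambda>0$ then $\beta\ge1/(d+4)$, with equality when $\lambda$ is finite.

### 2.1. Defining the critical values

For $\lambda>0$, define positive constants by
$$M_0^2=(d-1)\beta,\qquad M_*^2=\frac{d-1}4\big((d+8)\beta-1\big),\qquad M_1^2=2(d-1)\beta.$$
Then
$$M_0^2\le M_*^2\le\tfrac32M_0^2<M_1^2.\tag{2.1}$$
The first inequality is an equality at $\beta=1/(d+4)$, and the second at $\beta=1/(d+2)$. The largest of the three constants governs (1.2).

**Proposition 2.1.** *Assume (A), (K) and (D) with $\lambda=\infty$. Almost surely, both inclusions in (1.2) hold eventually if $M>M_1$, and both fail eventually if $M<M_1$.*

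The value $M_*$ has the following heuristic explanation. Mislabelled points lie within distance $O(a)$ of $\Gamma$. A tangent ball of fixed radius stays that close to $\Gamma$ only over a length of order $\sqrt a$. Separation therefore fails only if a peak and a trough of the noise lie within this length of each other. There are about $h^{-(d-1)}(\sqrt a/h)^{d-1}=n^{M_*^2+o(1)}$ such pairs of positions. Each carries a large enough peak and trough with probability $n^{-M^2+o(1)}$.

For finite $\lambda$, the local shape of the noise also matters. For a finitely supported signed measure $\xi$ on $\mathbb R^d$, put
$$\|\xi\|_K=\frac1{\|K\|_2}\Big\|\int K(\cdot+u)\,\xi(du)\Big\|_2.$$
For $x\in\Gamma$, let $T_x=\nabla f(x)^\perp$. Let $\mathcal Q_x$ be the set of finitely supported probability measures $Q\neq\delta_0$ on $T_x$ with mean zero, and write $V(Q)=\int|u|^2\,Q(du)$.

**Definition 2.2.** Under (A′), and for $0<\lambda<\infty$, set
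$$\Phi_M(x,Q)=\frac{\int\nabla^2f(x)[u,u]\,Q(du)+2\lambda\big(M_1\|Q-\delta_0\|_K-2M\big)}{|\nabla f(x)|\,V(Q)},$$
$$\frac1{\rho(M)}=\max\Big\{\frac1{r_0},\ \sup_{x\in\Gamma,\ Q\in\mathcal Q_x}\Phi_M(x,Q)\Big\}.$$
For $\lambda=0$, set $\rho(M)=r_0$.

**Proposition 2.3.** *Assume (A′), (K) and (D) with $0<\lambda<\infty$.*

*(a) The function $\rho$ is positive, continuous and nondecreasing on $[0,\infty)$, and*
$$\frac1{\rho(0)}=\max\Big\{\frac1{r_0},\ \max_{x\in\Gamma,\ e\in T_x,\ |e|=1}\frac{\nabla^2f(x)[e,e]+\lambda M_1\|\partial_e^2K\|_2/\|K\|_2}{|\nabla f(x)|}\Big\}.$$

*(b) If $K\ge0$, then $\rho(M)=r_0$ for $M\ge M_*$.*

*(c) Suppose $r_0$ is attained as a radius of curvature, meaning that $\nabla^2f(x)[e,e]=|\nabla f(x)|/r_0$ for some $x\in\Gamma$ and some unit vector $e\in T_x$. Then, for $M<M_*$,*
$$\frac1{\rho(M)}\ge\frac1{r_0}+\frac{\lambda(M_*-M)^2}{4M_*|\nabla f(x)|}.$$

## 3. Main results

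The first theorem treats small bandwidths, for which the second derivatives of $f_n$ blow up.

**Theorem 3.1.** *Assume (A), (K) and (D), with $\lambda=\infty$ and $K\ge0$. The following hold almost surely.*

*(a) If $M>M_*$, then $\hat r_0\to r_0$.*

*(b) If $M_0\le M<M_*$, then $\hat r_0=n^{-2(M_*^2-M^2)/(d-1)+o(1)}$.*

*(c) If $M<M_0$, then $\hat r_0=O(h^2/a)$. If also $M>0$, then $\hat r_0\asymp h^2/a$.*

*In particular, $\hat r_0\to0$ for every $M<M_*$.*

Thus, for $M_*<M<M_1$, the index is estimated consistently although both subsamples contain mislabelled points for all large $n$. The next theorem covers the remaining bandwidths.

**Theorem 3.2.** *Assume (A′), (K) and (D) with $\lambda<\infty$. Then $\hat r_0\to\rho(M)$ almost surely, for every $M\ge0$. In particular, if $\lambda=0$, then $\hat r_0$ is consistent even with $D_n=0$.*

Neither $M_*$ nor $a$ involves the unknown density. This leads to a margin that can be computed whatever the smoothness of $f$ and however the bandwidth was selected.

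**Theorem 3.3.** *Assume (A′) and (K1). Let $h$ be any data-dependent bandwidth satisfying (K2) almost surely. Let $t_n$ be $t$, or any estimator with $t_n-t=O(h^2+a)$ almost surely. In (1.1), replace $t$ by $t_n$ and take*
$$D_n=\|K\|_2\Big(\frac{b\,(d-1)\,t_n\log(1/h)}{nh^d}\Big)^{1/2},$$
*where $b>3/2$ if $K\ge0$, and $b\ge2$ otherwise. Then $\hat r_0\to r_0$ almost surely.*

*The constant $3/2$ is optimal. If $K\ge0$, $0\le b<3/2$, $t_n=t$ and $h=(\log n/n)^{1/(d+2)}$, then $\hat r_0\to0$ almost surely for every $f$ satisfying (A).*

Finally we turn to the set. Let $\bar f(x)=\int K(u)f(x-hu)\,du$, and let $U$ be a small fixed tube around $\Gamma$. Outside Theorem 3.3, $t_n$ stands for $t$.

**Theorem 3.4.** *Work under the assumptions of Theorem 3.1 with $M>0$, of Theorem 3.2, or of the first part of Theorem 3.3. Let $\nu\in(0,1]$ and $\hat G=C_{\nu\hat r_0}(\mathcal X_n^+)$. Then, almost surely, $d_H(\hat G,G)$, $d_H(\partial\hat G,\Gamma)$ and $d_\mu(\hat G,G)$ are all*
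$$O\Big(\sup_U|\bar f-f|+a+|t_n-t|+\Big(\frac{\log n}n\Big)^{2/(d+1)}\Big).$$

**Remark 3.5.** For $f\in\mathcal C^p$, a kernel of order $p$ and the usual bandwidth, this is the rate of Rodríguez-Casal and Saavedra-Nieves (2014). What is new is that it holds for $\nu=1$ and for every $M>0$, even when $\hat r_0\to0$. A wide margin is needed to estimate the index, but not to estimate the set. Our results concern one level at a time, and Theorem 3.1 does not decide the boundary case $M=M_*$.

## 4. A worked example

Take $d=2$, a radial kernel $K\ge0$, and $f(x)=\pi^{-1}|x|^2e^{-|x|^2}$. For $0<t<1/(\pi e)$, the set $G$ is an annulus. Its inner radius is $r_0<1$, and we denote its outer radius by $R>1$. The hypothesis of Proposition 2.3(c) holds on the inner circle. The theorems give the following picture.

| Order of $h$ | $\hat r_0\to r_0$ if | Behaviour for smaller $M>0$ |
|---|---|---|
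| $(\log n/n)^{1/4}$ $(p=1)$ | $M^2>3/8$ | $\hat r_0=n^{-\min\{1/4,\ 3/4-2M^2\}+o(1)}$ for $M^2<3/8$ |
| $n^{-1/6}$ | $M^2>1/6$ | $\hat r_0\asymp(\log n)^{-1/2}$ for $M^2<1/6$ |
| $(\log n/n)^{1/6}$ $(p=2)$ | $M^2\ge1/6$ | $\hat r_0\to\rho(M)\in(0,r_0)$ |
| $(\log n/n)^{1/(2p+2)}$, $p\ge3$ | $M\ge0$ | none |

The second row is the order that minimizes the mean integrated squared error. At that bandwidth, $\hat r_0$ tends to zero if no margin is used.

In the third row, take $h=c(\log n/n)^{1/6}$ and $D_n=0$. Since $|\nabla f(x)|=2t\,\big|1-|x|^2\big|/|x|$ on $\Gamma$, Proposition 2.3(a) gives
$$\frac1{\hat r_0}\to\max\Big\{\frac1{r_0}+\frac{Jr_0}{1-r_0^2},\ -\frac1R+\frac{JR}{R^2-1}\Big\},\qquad J=\frac{\|\partial_1^2K\|_2}{2c^3\sqrt{3t}}.$$

## 5. Proofs

**Conventions.** Constants $c,C>0$ do not depend on $n$ and may change from line to line. Assertions are meant for all large $n$. Put
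$$Z=f_n-\bar f,\qquad g_x(u)=Z(x+hu)/a,\qquad\kappa=\tfrac12\max_u\|\delta_u-\delta_0\|_K^2.$$
Translates of $K$ by $|u|\ge2$ are orthogonal to $K$, and no translate equals $-K$. Hence $1\le\kappa<2$, and $\kappa=1$ if $K\ge0$.

Points of $\mathcal X_n^+$ and $\mathcal X_n^-$ are called *plus* and *minus* points. An open ball is *empty* if it contains no plus point.

We work on the event $\Omega_0$ of Proposition 6.1, which does not depend on the bandwidth. A sequence $(h,D_n,t_n)$, indexed by infinitely many $n$, is *regular* if it satisfies (K2), the limits in (D) exist, and $t_n-t=O(h^2+a)$. Lemmas 5.1–5.3, 5.5 and 5.7 hold at every point of $\Omega_0$ for every regular sequence. The other lemmas assume (D) and $t_n=t$.

**Geometric preliminaries.** Let $s$ be the signed distance to $\Gamma$, positive outside $G$. It is 1-Lipschitz. Let $\eta=-\nabla f/|\nabla f|$ on $\Gamma$. There is $r_1\in(0,r_0)$ such that
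$$s(x+r\eta(x))=r\qquad(x\in\Gamma,\ -r_1\le r<r_0).\tag{5.1}$$
For $r\le0$ this is the rolling property of a compact $\mathcal C^{1,1}$ hypersurface; see Walther (1997, Theorem 2). For $0<r<r_0$, cover exterior points tending to $x$ by balls of radius $r$ that miss $G$. A limit of these balls misses $G$ and touches it at $x$, so it is the tangent ball.

Take $U=\{|s|\le s_0\}$ with $s_0<r_1/2$ small, so that $f\ge t/2$ on $U$. The projection $\pi$ onto $\Gamma$ and the normal $\eta(y):=\eta(\pi y)$ are Lipschitz on $U$. For $y\in U$, $z\in\mathbb R^d$ and $r_1\le r<r_0$,
$$-\frac{|z-y|^2}{2(r-s(y))}\le s(z)-s(y)-\langle z-y,\eta(y)\rangle\le\frac{|z-y|^2}{2(r_1+s(y))}.\tag{5.2}$$
Indeed, (5.1) gives
$$r-|z-\pi y-r\eta(y)|\le s(z)\le|z-\pi y+r_1\eta(y)|-r_1,$$
and one then applies $\sqrt{R^2+v}\le R+v/(2R)$. Taylor's formula and the symmetry of $K$ give, on $U$,
$$f(y)=t-|\nabla f(\pi y)|\,s(y)+O(s(y)^2),\qquad\bar f-f=O(h^2).\tag{5.3}$$

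Let $\epsilon=\epsilon_n$ be a large constant times the rate in Theorem 3.4. By (K2), $\epsilon=O(h^2+a)$. Moreover,
$$s(X_i)\le-\epsilon\ \Rightarrow\ X_i\in\mathcal X_n^+,\qquad s(X_i)\ge\epsilon\ \Rightarrow\ X_i\in\mathcal X_n^-.\tag{5.4}$$
In $U$, this follows from (5.3), $D_n=O(a)$ and Proposition 6.1(a). Outside $U$, $|f-t|$ is bounded away from zero, while $\max_i|f_n(X_i)-f(X_i)|\to0$.

We also record that
$$h^{d+1}\gg\frac{\log n}n,\qquad ah^{d-1}\gg\frac{\log n}n.\tag{5.5}$$
By Proposition 6.1(b), convex subsets of $G\cup U$ with volume of either order contain sample points.

**Lemma 5.1.** *Let $\gamma=\gamma_n$ satisfy $\limsup\gamma<r_0$. If $\hat r_0<\gamma$, there is a minus point $y$ with $|s(y)|\le\epsilon$ and the following property. For every unit vector $e$, the ball $B_\gamma[y+\gamma e]$ contains a plus point $z$. Any such $z$ satisfies $f_n(z)-f_n(y)>2D_n$ and*
$$c\,\frac{|z-y|^2}\gamma-|e-\eta(y)|\,|z-y|\le s(z)-s(y)\le2\epsilon.\tag{5.6}$$

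*Proof.* Some minus point $y$ lies in $C_\gamma(\mathcal X_n^+)$. Every closed ball of radius $\gamma$ containing $y$ contains a plus point, since otherwise a small translation would give an empty ball containing $y$.

If $s(y)\ge\epsilon$, one such closed ball lies in $\{s\ge\epsilon\}$, contradicting (5.4). Its centre is $y$ if $s(y)\ge\gamma+\epsilon$, and otherwise $x+(\gamma+\epsilon)\eta(x)$, where $x\in\Gamma$ is nearest to $y$. Hence $s(y)<\epsilon$. By (5.4) we also have $s(y)>-\epsilon$ and $s(z)<\epsilon$.

Finally, $z\in B_\gamma[y+\gamma e]$ means that $\langle z-y,e\rangle\ge|z-y|^2/(2\gamma)$. Apply (5.2) with $r>\limsup\gamma$. ∎

**Lemma 5.2.** *Fix $c_0>0$. There is $C$ such that, whenever $c_0h^2/(h^2+a)\le\gamma\le2r_0$, every empty ball $B_\gamma(\zeta)$ satisfies $s(\zeta)\ge\gamma-C\epsilon$ and*
$$|\zeta-y-\gamma\eta(y)|^2\le C\gamma\,(\epsilon+|s(y)|)\qquad\text{for all }y\in U\cap B_\gamma[\zeta].\tag{5.7}$$

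*Proof.* Suppose $s(\zeta)<\gamma-(C'+1)\epsilon$. By (5.1) there is $\zeta'$ with $s(\zeta')\le-r_1$ and $|\zeta-\zeta'|=\max\{s(\zeta)+r_1,0\}$. The ball $B_{r_1-\epsilon}(\zeta')$ lies in $\{s\le-\epsilon\}$. Its radius plus $\gamma$ exceeds $|\zeta-\zeta'|$ by at least $C'\epsilon$. So it meets $B_\gamma(\zeta)$ in a convex set of volume at least $c\delta(\gamma\delta)^{(d-1)/2}$, where $\delta=\min\{C'\epsilon,\gamma\}$.

If $\lambda<\infty$, then $\gamma$ is bounded below, and for large $C'$ this volume exceeds any given multiple of $\log n/n$. If $\lambda=\infty$, then $\gamma\ge ch^2/a\ge ca$, and the volume is at least $cah^{d-1}$. In both cases the intersection contains a sample point. It is a plus point by (5.4), a contradiction.

Now put $q=\zeta-y$ and $\delta=C\epsilon+|s(y)|$. Since $|\zeta-\pi y+r_1\eta(y)|\ge s(\zeta)+r_1$, we have $|q+r_1\eta(y)|\ge\gamma+r_1-\delta$. Squaring and using $|q|\le\gamma$ gives $\langle q,\eta(y)\rangle\ge\gamma-C\delta$. Therefore
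$$|q-\gamma\eta(y)|^2\le2\gamma\big(\gamma-\langle q,\eta(y)\rangle\big)\le C\gamma\delta.\qquad∎$$

The next bound is due to Rodríguez-Casal and Saavedra-Nieves (2014) for their margins. We give a proof that covers ours.

**Lemma 5.3.** $\limsup\hat r_0\le r_0$.

*Proof.* Suppose $\hat r_0>\gamma$ infinitely often, with $\gamma$ fixed. By (5.4) and Proposition 6.1(b), each $x\in\Gamma$ is a limit of minus points, and each point of $G$ is a limit of plus points. Cover the former by empty balls of radius $\gamma$. A limit ball misses $G$ and has $x$ in its closure, so it is $B_\gamma(x+\gamma\eta(x))$.

Every $z$ with $0<s(z)<\gamma$ lies in one of these tangent balls. If $s(z)\ge\gamma$, then $B_\gamma(z)$ misses $G$. Thus $C_\gamma(G)=G$ and $\gamma\le r_0$. ∎

### Proof of Proposition 2.1

**Lemma 5.4.** *Let $\lambda=\infty$ and $\sigma>M$. There is $\tau>0$ with the following property. If $x\in\Gamma$ and $Z(x)\ge\sigma a$, then $B_h[x]$ contains a plus point with $s\ge\tau a$. If $Z(x)\le-\sigma a$, it contains a minus point with $s\le-\tau a$.*

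*Proof.* By (5.5), the cylinder
$$\{x+u+v\eta(x):u\in T_x,\ |u|\le\tau h,\ 2\tau a\le v\le3\tau a\}$$
contains a sample point $z$. We have $|z-x|\le C\tau h$, and $s(z)=v+O(h^2)$ by (5.2). By (5.3) and Proposition 6.1(a),
$$|f_n(z)-t-Z(x)|\le C\tau a+O(h^2).$$
Since $h^2=o(a)$, any sufficiently small $\tau$ works. For the second claim, reverse the sign of $v$. ∎

If $M<M_1$, apply Proposition 6.2(a) with $\xi=\pm\delta_0$, and then Lemma 5.4. Both inclusions fail.

If $M>M_1$, a sample point $y$ violating (1.2) has $|s(y)|\le\epsilon$ and $|Z(y)|\ge D_n-O(h^2)$. By Proposition 6.1(c), this happens only finitely often. ∎

### Proof of Proposition 2.3

By (5.1), $f\le t$ on the exterior tangent balls of radius $r<r_0$. A second-order expansion gives
$$\nabla^2f(x)[u,u]\le|\nabla f(x)|\,|u|^2/r_0\qquad(x\in\Gamma,\ u\in T_x).\tag{5.8}$$

(a) Since $Q$ has mean zero, Taylor's formula in $L^2$ gives
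$$\|K\|_2\,\|Q-\delta_0\|_K\le\tfrac12\int\big\|\nabla^2K[u,u]\big\|_2\,Q(du).$$
So $\Phi_0$ is at most the inner maximum in the statement. That value is approached by $Q=(\delta_{\tau e}+\delta_{-\tau e})/2$ as $\tau\to0$. The function $1/\rho$ is a finite-valued supremum of nonincreasing affine functions on $[0,\infty)$, so it is continuous and nonincreasing.

(b) By convexity, $\|Q-\delta_0\|_K\le\sqrt2$. Also $M_1=\sqrt2M_*$, because $\beta=1/(d+4)$. Now use (5.8).

(c) Take $q=(M_*-M)/(2M_*)$ and $Q=(1-q)\delta_{2e}+q\delta_{-2(1-q)e/q}$. The three translates of $K$ involved are orthogonal, so
$$\|Q-\delta_0\|_K^2=1+(1-q)^2+q^2\ge2(1-q)^2.$$
Hence $M_1\|Q-\delta_0\|_K-2M\ge M_*-M$, while $V(Q)\le4/q$. ∎

### Proof of Theorem 3.1

For a sequence of radii $\gamma$, write $w=\sqrt{a\gamma}$. Note that $\epsilon\asymp a$ when $\lambda=\infty$.

**Lemma 5.5.** *Let $\lambda=\infty$, with $K$ not necessarily nonnegative.*

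*(a) Suppose $\limsup\gamma<r_0$ and $w=n^{-\omega+o(1)}$ with $0<\omega\le\beta$. If $M^2>(d-1)\max\{\kappa\beta,2\beta-\omega\}$, then $\hat r_0\ge\gamma$ eventually.*

*(b) If $M>0$, then $\hat r_0\ge ch^2/a$ eventually.*

*Proof.* (a) Suppose not. Along a subsequence, apply Lemma 5.1 with $e=\eta(y)$. By (5.6), $s(y)\le s(z)$, both are $O(a)$, and $|z-y|\le Cw\to0$. Then (5.3) gives $\bar f(z)-\bar f(y)\le o(a)$. Thus $Z(z)-Z(y)\ge(2M-o(1))a$, contradicting Proposition 6.1(d).

(b) On $U$ we have $\|\nabla^2f_n\|\le\Lambda:=Ca/h^2$ and $|\nabla f_n-\nabla f|\le C(h+a/h)$. Let $\gamma=\delta/\Lambda$ for a small constant $\delta$, and suppose $\hat r_0<\gamma$. Apply Lemma 5.1 with $e$ opposite to $\nabla f_n(y)$, or with any $e$ if this gradient vanishes. Taylor's formula gives
$$2D_n<f_n(z)-f_n(y)\le\tfrac12\big(\Lambda-|\nabla f_n(y)|/\gamma\big)|z-y|^2.$$
Hence $|\nabla f_n(y)|<\delta$. For small $\delta$ this forces $a\ge ch$, with $c$ independent of $\delta$. But then
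$$2D_n<2\Lambda\gamma^2=2\delta^2/\Lambda\le C\delta^2a,$$
which is false for small $\delta$. ∎

**Lemma 5.6.** *Let $\lambda=\infty$, $0<\omega\le\beta$ and $M^2<(d-1)(2\beta-\omega)$. There is $L$ with the following property. If $\gamma\le r_0$ is nonrandom, $w=n^{-\omega+o(1)}$ and $w\ge Lh$, then $\hat r_0\le\gamma$ eventually, almost surely.*

*Proof.* Choose $\sigma>M$ with $\sigma^2<(d-1)(2\beta-\omega)$, and take $\tau$ from Lemma 5.4. Let $\ell=\delta w$ and $L=L_0/\delta$, where $\delta\in(0,1)$ is small and $L_0\ge3$ comes from Proposition 6.2(b). That proposition and Lemma 5.4 give a plus point $z$ and a minus point $y$ with
$$|z-y|\le3\ell,\qquad s(z)\ge\tau a,\qquad-\epsilon\le s(y)\le-\tau a.$$
By (5.2), $\langle z-y,\eta(y)\rangle\ge2\tau a-C\ell^2$.

Suppose an empty ball $B_\gamma(\zeta)$ contains $y$. By (5.7), $|\zeta-y-\gamma\eta(y)|\le Cw$. With constants independent of $\delta$,
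$$|z-\zeta|^2-|y-\zeta|^2=|z-y|^2-2\langle z-y,\zeta-y\rangle\le C\ell^2+C\ell w-4\tau a\gamma\le(C\delta-4\tau)w^2.$$
For small $\delta$ this is negative, so the ball contains $z$, a contradiction. Hence $y\in C_\gamma(\mathcal X_n^+)$. ∎

We now prove the theorem. We have $a=n^{-\alpha+o(1)}$ with $\alpha=(1-d\beta)/2$, and $h^2/a=n^{-\theta_0+o(1)}$ with $\theta_0=2\beta-\alpha$. A radius $\gamma=n^{-\theta+o(1)}$ corresponds to $\omega=(\alpha+\theta)/2$, and
$$(d-1)(2\beta-\omega)=M_*^2-(d-1)\theta/2.$$
At $\theta=\theta_0$ we have $\omega=\beta$, and this quantity equals $M_0^2$.

For (a), apply Lemma 5.5(a) to each constant $\gamma<r_0$, and use Lemma 5.3.

For (b), put $\theta_M=2(M_*^2-M^2)/(d-1)\in(0,\theta_0]$. Lemma 5.6 gives $\hat r_0\le n^{-\theta}$ for $0<\theta<\theta_M$. If $M>M_0$, Lemma 5.5(a) gives $\hat r_0\ge n^{-\theta}$ for $\theta_M<\theta<\theta_0$. If $M=M_0$, use Lemma 5.5(b) instead.

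For (c), apply Lemma 5.6 with $\omega=\beta$ and $\gamma=L^2h^2/a$, together with Lemma 5.5(b). ∎

### Proof of Theorem 3.2

Here $\epsilon=O(h^2)$ and $D_n/h^2\to\lambda M$. Write $\rho=\rho(M)$. The theorem follows from the next two lemmas.

**Lemma 5.7.** *Under (A′) and $\lambda<\infty$, $\liminf\hat r_0\ge\rho$.*

*Proof.* Suppose $\hat r_0<\gamma<\rho$ along a subsequence, with $\gamma$ fixed. Take $y=y_n$ from Lemma 5.1.

*Step 1: a local limit.* By Proposition 6.1(a) and the Arzelà–Ascoli theorem, we may assume that $y\to x\in\Gamma$ and that $g_y\to g$ in $\mathcal C^2$ on compact sets. Put $m=|\nabla f(x)|$ and
$$\chi_n(u)=h^{-2}\big[f_n(y+hu)-f_n(y)-h\langle\nabla f_n(y),u\rangle\big].$$
In the same sense, $\chi_n$ converges to
$$\chi(u)=\tfrac12\nabla^2f(x)[u,u]+\lambda\big(g(u)-g(0)-\langle\nabla g(0),u\rangle\big).$$
These functions and their gradients vanish at $0$. So $\chi_n(u)=\chi(u)+o(1)|u|^2$ uniformly on bounded sets.

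*Step 2: a supporting paraboloid.* Let $F(u)=\chi(u)-m|u|^2/(2\rho)$ on $T_x$. For every $Q\in\mathcal Q_x$,
$$\int F\,dQ\le2\lambda M.$$
If $\lambda=0$, this is (5.8). If $\lambda>0$, it follows from $\Phi_M(x,Q)\le1/\rho$ and from the bound $\int g\,d(Q-\delta_0)\le M_1\|Q-\delta_0\|_K$ of Proposition 6.1(c).

Thus the least concave majorant of $F$ is at most $2\lambda M$ at $0$. It is then finite everywhere, and has a supergradient $k\in T_x$ at $0$. This gives
$$\chi(u)-\langle k,u\rangle\le2\lambda M+\frac{m|u|^2}{2\rho}\qquad(u\in T_x).\tag{5.9}$$

*Step 3: a tilted ball.* Let $e$ be the unit vector opposite to $\nabla f_n(y)+hk$. On $U$ we have $\nabla f_n=\nabla f+O(h)$, so $|e-\eta(y)|=O(h)$. Lemma 5.1 provides a plus point $z\in B_\gamma[y+\gamma e]$, and (5.6) gives $|z-y|=O(h)$.

Write $z=y+hu+ve$ with $u\perp e$. Then $u=O(1)$, $v\ge h^2|u|^2/(2\gamma)$ and $\langle\nabla f_n(y),u\rangle=-h\langle k,u\rangle$. On the segment from $y+hu$ to $z$, $\partial_ef_n=-m+o(1)$. Therefore
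$$\frac{2D_n}{h^2}<\chi_n(u)-\langle k,u\rangle-\frac{m+o(1)}{2\gamma}|u|^2\le2\lambda M-\frac m2\Big(\frac1\gamma-\frac1\rho+o(1)\Big)|u|^2.$$
The last step applies (5.9) to the projection of $u$ on $T_x$, which differs from $u$ by $o(1)|u|$.

If $\lambda M=0$, this contradicts $D_n\ge0$. If $\lambda M>0$, it forces $u\to0$. The middle expression then tends to $0$ while the left side tends to $2\lambda M$, again a contradiction. ∎

**Lemma 5.8.** *Under (A′) and $\lambda<\infty$, $\limsup\hat r_0\le\rho$ almost surely.*

*Proof.* By Lemma 5.3 we may assume $\rho<r_0$, so that $\lambda>0$. Fix $\gamma\in(\rho,r_0)$. Choose $x\in\Gamma$ and $Q=\sum_{i\ge1}q_i\delta_{u_i}\in\mathcal Q_x$ with $\Phi:=\Phi_M(x,Q)>1/\gamma$. Take $x_n\to x$ from Proposition 6.2(a), applied to $\xi=Q-\delta_0$. Put $m=|\nabla f(x)|$ and $\eta_n=\eta(x_n)$.

Uniformly for bounded $u\in T_{x_n}$ and bounded $v$,
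$$h^{-2}\big[f_n(x_n+hu+h^2v\eta_n)-t\big]=\psi_n(u)-mv+o(1),\tag{5.10}$$
where
$$\psi_n(u)=\tfrac12\nabla^2f(x)[u,u]+\lambda g_{x_n}(u)+\tfrac12\int\nabla^2f(x)[u',u']K(u')\,du'.$$
The functions $\psi_n$ are uniformly bounded and uniformly Lipschitz on bounded sets. Let $u_{i,n}$ be the projection of $u_i$ on $T_{x_n}$, and put
$$v_i=\frac{\psi_n(u_{i,n})-\lambda M}m,\qquad v_0=\frac{\psi_n(0)+\lambda M}m.$$

Let $\delta=\delta_n\to0$ slowly. In the coordinates of (5.10), consider the cylinders
$$\{|u-u_{i,n}|\le\delta^2,\ v_i-2\delta\le v\le v_i-\delta\},\qquad\{|u|\le\delta^2,\ v_0+\delta\le v\le v_0+2\delta\}.$$
Their volumes in $\mathbb R^d$ are of order $\delta^{2d-1}h^{d+1}$. If $\delta$ decreases slowly enough, (5.5) and (5.10) show that they contain plus points $z_i$ and a minus point $y$, respectively.

Put $\bar z=\sum q_iz_i$. The constant term of $\psi_n$, which is the bias, cancels in $\sum q_iv_i-v_0$. The choice of $x_n$ therefore gives
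$$|\bar z-y|=o(h),\qquad\sum q_i|z_i-y|^2=h^2V(Q)+o(h^2),\qquad\langle\bar z-y,\eta_n\rangle\ge\tfrac12h^2V(Q)\Phi+o(h^2).$$
If an empty ball $B_\gamma(\zeta)$ contained $y$, then (5.7) would give $\zeta-y=\gamma\eta_n+O(h)$. It would follow that
$$0<\sum q_i\big(|z_i-\zeta|^2-|y-\zeta|^2\big)=\sum q_i|z_i-y|^2-2\langle\bar z-y,\zeta-y\rangle\le h^2V(Q)(1-\gamma\Phi)+o(h^2),$$
which is impossible. So $\hat r_0\le\gamma$ eventually. ∎

### Proof of Theorem 3.3

Fix a point of $\Omega_0$ at which the hypotheses hold. Every subsequence of $(h,D_n,t_n)$ has a regular subsequence, along which $M^2=b(d-1)\beta$. In view of Lemma 5.3, it suffices to show that $\liminf\hat r_0\ge r_0$ along it. Note that $b>\max\{3/2,\kappa\}$.

If $\lambda=0$, apply Lemma 5.7.

If $0<\lambda<\infty$, then $M_1\|Q-\delta_0\|_K\le M_1\sqrt{2\kappa}\le2M$ for all $Q$. So $\rho(M)=r_0$ by (5.8), and Lemma 5.7 applies again.

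If $\lambda=\infty$, then $M^2>\max\{\kappa M_0^2,M_*^2\}$ by (2.1). So Lemma 5.5(a) applies to each constant $\gamma<r_0$.

For the last assertion, $\lambda=\infty$ and $M_*^2=\frac32M_0^2>M^2$, so Theorem 3.1 applies. ∎

### Proof of Theorem 3.4

By passing to subsequences, it suffices to treat regular sequences. The preceding results show that $\gamma=\nu\hat r_0$ satisfies the hypothesis of Lemma 5.2. We prove that
$$\{s\le-C_1\epsilon\}\subset\hat G\subset\{s\le C_1\epsilon\}$$
for a constant $C_1$, which implies all three bounds. The first inclusion holds because, by Lemma 5.2, every empty ball of radius $\gamma$ lies in $\{s>-C\epsilon\}$.

Let $s(z)>C_1\epsilon$, with $C_1>3$. We must find an empty ball of radius $\gamma$ containing $z$. If $s(z)\ge\gamma+\epsilon$, take $B_\gamma(z)$. Otherwise write $z=x+s(z)\eta(x)$ with $x\in\Gamma$. If $\gamma\le r_0/2$, the ball $B_\gamma(x+(\gamma+\epsilon)\eta(x))$ works, by (5.1) and (5.4).

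Suppose now that $\gamma>r_0/2$. The cylinder
$$\{x+u+v\eta(x):u\in T_x,\ |u|^2\le r_1\epsilon,\ 2\epsilon\le v\le3\epsilon\}$$
lies in $\{\epsilon\le s\le4\epsilon\}$ by (5.2). Its volume is $c\epsilon^{(d+1)/2}$, so it contains a minus point $y$, provided the constant in the definition of $\epsilon$ is large enough.

The point $y$ lies in an empty ball of every radius below $\hat r_0$. By compactness, it lies in the closure of an empty ball $B_\gamma(\zeta)$, even when $\gamma=\hat r_0$. Write $\zeta=x+u'+v'\eta(x)$ with $u'\in T_x$. From (5.7), $|y-x|\le C\sqrt\epsilon$ and $|\zeta-y|\le\gamma$, we obtain
$$|u'|\le C\sqrt\epsilon,\qquad\gamma-C\sqrt\epsilon\le v'\le\gamma+3\epsilon.$$
Since $C_1\epsilon<s(z)<\gamma+\epsilon$, for large $C_1$ we get
$$|z-\zeta|^2\le C\epsilon+\big(\gamma-(C_1-3)\epsilon\big)^2<\gamma^2.\qquad∎$$

## 6. Appendix

Assume (A) and (K1). In the first proposition, $a$, $Z$ and $g_x$ are regarded as functions of $h\in\mathcal H_n=[n^{-1/(d+2)},1]$.

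**Proposition 6.1.** *There is an event $\Omega_0$ of probability one on which the following hold.*

*(a) Eventually, for all $h\in\mathcal H_n$,*
$$\sup_U\|\nabla^jZ\|\le Cah^{-j}\quad(0\le j\le3),\qquad\sup_U|\partial_hZ|\le Ca/h,\qquad\max_{i\le n}|Z(X_i)|\le Ca.$$

*(b) Eventually, every convex subset of $\{f\ge t/2\}$ of volume at least $C\log n/n$ meets $\mathcal X_n$.*

*For (c) and (d), take any subsequence, any $h\in\mathcal H_n$ with $\log(1/h)/\log n\to\beta\ge1/(d+4)$, and any points $y_n,z_n$ at distance $O(h)$ from $\Gamma$.*

*(c) For every finitely supported $\xi$, $\limsup\int g_{y_n}\,d\xi\le M_1\|\xi\|_K$.*

*(d) If $|z_n-y_n|\le n^{-\omega+o(1)}$ with $0<\omega\le\beta$, then*
$$\limsup\frac{Z(z_n)-Z(y_n)}a\le2\sqrt{(d-1)\max\{\kappa\beta,\,2\beta-\omega\}}.$$

*Proof.* For a bounded, compactly supported $\phi$, let $S_j$ be the centred version of $\sum_{i\le j}\phi((x-X_i)/h)$. Let $F$ bound $f$ on $x-h\operatorname{supp}\phi$. The maximal form of Bernstein's inequality gives
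$$\mathbb P\Big(\max_{j\le n}S_j>\sigma nh^da\Big)\le\exp\Big(-\frac{\sigma^2t\|K\|_2^2\log n}{2F\|\phi\|_2^2+\frac43\|\phi\|_\infty\sigma a}\Big).\tag{6.1}$$
Note that $a\to0$ uniformly on $\mathcal H_n$.

(a) Apply (6.1), with large $\sigma$ and both signs, to the partial derivatives of $K$ of order at most three and to $dK(u)+\langle u,\nabla K(u)\rangle$. The resulting sums are Lipschitz in $(x,h)$, with deterministic constants polynomial in $n$. A union bound over a grid of polynomial size and the Borel–Cantelli lemma therefore suffice. For $x=X_i$, condition on $X_i$; its own term contributes $O(1/(nh^d))=o(a)$.

(b) By John's theorem, a convex body contains an ellipsoid with at least $d^{-d}$ times its volume. Ellipsoids have finite VC dimension $v$. For $n\delta\ge8$, the probability that the sample misses some ellipsoid of probability at least $\delta$ is at most $2(2n+1)^v2^{-n\delta/2}$ (Blumer et al., 1989). Take for $\delta$ a large multiple of $\log n/n$.

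(c) and (d). Let $n_k=\lceil e^{\sqrt k}\rceil$. Then $n_k/n_{k-1}\to1$, and $\sum_kn_k^{-\delta}<\infty$ for every $\delta>0$. Put $N=n_k$. Consider the $O(\log^2N)$ bandwidths of the form $(1+1/\log N)^{-j}$ in $[N^{-1/(d+2)},N^{-1/(d+5)}]$, and write each as $h=N^{-\beta_h}$.

For each such $h$, take a maximal $(h/\log N)$-separated subset of $\{|s|\le h\log N\}$. This net has at most $h^{-(d-1)}(\log N)^C$ points. At most $(\ell/h)^{d-1}(\log N)^C$ of them lie in a ball of radius $\ell\ge h$.

Fix rational $\delta,\omega'>0$, and $\xi\neq0$ with rational atoms and weights. We apply (6.1), with $n=N$, to the following quantities at net points $y,z$:

1. $\int g_y\,d\xi$, with $\sigma^2=2\|\xi\|_K^2\big((d-1)\beta_h+\delta\big)$;
2. $(Z(z)-Z(y))/a$ for $|z-y|<2h$, with $\sigma^2=4\kappa\big((d-1)\beta_h+\delta\big)$;
3. $(Z(z)-Z(y))/a$ for $2h\le|z-y|\le N^{-\omega'}$, with $\sigma^2=4\big((d-1)(2\beta_h-\omega')+\delta\big)$.

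In these cases $\|\phi\|_2^2/\|K\|_2^2$ equals $\|\xi\|_K^2$, is at most $2\kappa$, and equals $2$, respectively. In all of them $F=t+o(1)$ uniformly. Hence the union of the exceptional events has probability at most $N^{-\delta+o(1)}$, which is summable in $k$.

For fixed $h$, the factor $nh^da$ varies by $1+o(1)$ over $n_{k-1}<n\le n_k$. So, up to that factor, the three bounds hold for all large $n$. By (a), rounding $h$ up to the grid and moving $y_n,z_n$ to the net changes the quantities by $o(1)$. Let $\delta\downarrow0$ and $\omega'\uparrow\omega$. By (a) again, the functions $g_{y_n}$ are uniformly bounded and Lipschitz on compact sets, so the result extends to every $\xi$. ∎

**Proposition 6.2.** *Assume also (K2) and (D), with $\lambda>0$.*

*(a) Fix $x\in\Gamma$ and a finitely supported $\xi\ne0$. Almost surely there are $x_n\in\Gamma$ with $x_n\to x$ and $\liminf\int g_{x_n}\,d\xi\ge M_1\|\xi\|_K$.*

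*(b) There is $L_0\ge3$, depending only on $\Gamma$, with the following property. Let $\ell=n^{-\omega+o(1)}\ge L_0h$ be nonrandom, with $\omega>0$. Let $\sigma>0$ satisfy $\sigma^2<(d-1)(2\beta-\omega)$. Then almost surely, eventually, there are $x^+,x^-\in\Gamma$ with*
$$|x^+-x^-|\le\ell,\qquad Z(x^+)\ge\sigma a,\qquad Z(x^-)\le-\sigma a.$$

*Proof.* Replace the sample by a Poisson process of intensity $nf$, keeping the same centring and normalization. This process has exactly $n$ points with probability at least $1/(e\sqrt n)$. By conditioning and the Borel–Cantelli lemma, it suffices to bound the failure probabilities for the Poisson process by $\exp(-n^c)$.

Let $Y=\int g_y\,d\xi$ with $y\in\Gamma$, and let $\phi=\int K(\cdot+u)\,\xi(du)$. For $\theta\in\mathbb R$, put $\tau=\theta\log n/(nh^da)$, which tends to $0$. Uniformly in $y$,
$$\log\mathbb Ee^{\theta Y\log n}=nh^d\int\big(e^{\tau\phi(u)}-1-\tau\phi(u)\big)f(y-hu)\,du=\big(\tfrac12\theta^2\|\xi\|_K^2+o(1)\big)\log n.$$
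The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), applied along arbitrary sequences of points $y$, gives, for $\sigma>0$,
$$\mathbb P(Y>\sigma)=n^{-\sigma^2/(2\|\xi\|_K^2)+o(1)}\qquad\text{uniformly in }y\in\Gamma.\tag{6.2}$$

(a) Choose $n^{(d-1)\beta+o(1)}$ points of $\Gamma\cap B_{1/\log n}(x)$ at mutual distances at least $Ch$. For large $C$, the corresponding variables $Y$ are independent. If $0<\sigma<M_1\|\xi\|_K$, then by (6.2) the probability that none exceeds $\sigma$ is at most $\exp(-n^c)$. Let $x_n$ be the point with the largest value.

(b) Choose $J\ge c\ell^{-(d-1)}$ points of $\Gamma$ at mutual distances at least $3\ell$. Within distance $\ell/2$ of each, choose $2k$ points of $\Gamma$ at mutual distances at least $3h$. For large $L_0$ this is possible with $k\ge c(\ell/h)^{d-1}$. The values of $Z$ at these $2kJ$ points are independent.

Call a group successful if $Z\ge\sigma a$ at one of its first $k$ points and $Z\le-\sigma a$ at one of the others. By (6.2) with $\xi=\pm\delta_0$, a group succeeds with probability at least $\frac14\min\{1,kq\}^2$, where $q=n^{-\sigma^2/2+o(1)}$. So all groups fail with probability at most $\exp(-\frac14J\min\{1,kq\}^2)$. Finally,
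$$J\min\{1,kq\}^2\ge n^{\min\{(d-1)\omega,\ (d-1)(2\beta-\omega)-\sigma^2\}+o(1)}\ge n^c.\qquad∎$$
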